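# Noisy group testing with few open pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samples of $n$ individuals, of whom $k\sim n^\theta$ are infected, pass through a laboratory one at a time and are pooled non-adaptively. A pool is *open* from its first sample to its last, and the *width* of a test design is the largest number of pools open at once. For every binary channel of positive capacity and every $0<\theta<1$, we show that exact recovery with $O(k\log n)$ tests requires width $\Omega(\log^2n)$. Conversely, width $O(\log^2n)$ suffices for polynomial time recovery within any fixed factor $1+\varepsilon$ of the number of tests used by the algorithm SPEX.

With $r$ times as many tests as the capacity bound, where $1\ll r\le n^{o(1)}$, the least width is $\Theta(\log^2n/\log r)$. We find the leading constant for $\theta$ up to an explicit threshold (about $0.70$ without noise). For $\theta$ below a second threshold (about $0.409$ without noise) and small fixed $\varepsilon$, coming within a factor $1+\varepsilon$ of capacity takes width $\Theta(\varepsilon^{-1}\log^2n)$. A design made of disjoint blocks needs a block of $\Omega(\varepsilon^{-2}\log^2n)$ tests to do the same. The upper bounds in these two trade-offs use quasi-polynomial time decoders.

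*MSC: 05C80, 62B10, 68P30.*

## 1. Introduction

### 1.1. Background and motivation

A pool occupies a tube from the moment it receives its first sample until it receives its last. Only then can it be sealed and sent off. A laboratory that handles a stream of samples therefore has two costs: the number of tests, and the number of tubes on the bench. The first has been studied in great detail [2]. This paper asks how it trades off against the second.

We use the model of Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch [1]. The set $S$ of infected individuals is a uniformly random subset of $\{1,\dots,n\}$ of size $k=\lceil n^\theta\rceil$. A test design is a possibly random family of $m$ tests, chosen independently of $S$. We write $\partial a$ for the members of test $a$, and $\partial x$ for the tests that contain $x$.

Independently of the other tests, $a$ displays the result $y_a=y$ with probability $p_{1y}$ if it contains an infected individual, and with probability $p_{0y}$ otherwise. The channel $\boldsymbol p$ is fixed and known, and $p_{11}>p_{01}$. A sequence of designs *permits exact recovery* if some decoder outputs $S$ with probability $1-o(1)$ (w.h.p.).

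Let $C=1/c_{\rm Sh}$ be the capacity of the channel in nats, and put $L=\log(n/k)$. Two test counts feature in [1]:
$$m_{\rm SPARC}=c_{\rm Sh}\,kL,\qquad m_{\rm SPEX}=c_{\rm ex}(\theta)\,kL .$$
The first is the capacity bound. With $(1+\varepsilon)m_{\rm SPEX}$ tests, the polynomial time algorithm SPEX achieves exact recovery. All we need about the explicit constant $c_{\rm ex}(\theta)\ge c_{\rm Sh}$ is recorded in Fact 1.4(iii).

Call a test *open at* $x$ if it contains individuals $x'\le x\le x''$. The *width* of a design is the maximum over $x$ of the number of tests open at $x$. Since $S$ is uniform, nothing changes if the designer may choose the order of the individuals.

The design behind SPEX is spatially coupled: each test recruits from a window of consecutive individuals. Hence only $o(m)$ of its tests are open at any point, although this is still more than $k$. In [1] the windows serve the decoder. How far can they be shrunk, and at what price?

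### 1.2. The critical width

The relevant scale turns out to be $\log^2 n$.

**Theorem 1.1.** *Fix $\boldsymbol p$ and $0<\theta<1$.*

1. *For every $\varepsilon>0$ there is a randomised design of width $O(\log^2n)$, with at most $(1+\varepsilon)m_{\rm SPEX}$ tests, on which a polynomial time algorithm outputs $S$ w.h.p.*
2. *Every design with $O(k\log n)$ tests that permits exact recovery has width $\Omega(\log^2n)$.*

### 1.3. Narrower designs

Let $q_\beta(y)=e^{-\beta}p_{0y}+(1-e^{-\beta})p_{1y}$. With $h$ the binary entropy, define
$$I(\beta)=h(q_\beta(1))-e^{-\beta}h(p_{01})-(1-e^{-\beta})h(p_{11}).$$
This is the information in a test that contains a Poisson number of infected individuals with mean $\beta$. Its maximum is $C=I(d_{\rm Sh})$, where $0<d_{\rm Sh}<\infty$. For $0<\lambda<1$ put
$$\rho_\lambda=\sum_{y}p_{1y}^\lambda p_{0y}^{1-\lambda},\qquad g_\lambda(\beta)=-\log\bigl(1-e^{-\beta}(1-\rho_\lambda)\bigr),$$
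and let
$$R_{c,d}(t)=\sup_{0<\lambda<1}\{cd\,g_\lambda(td)-1+\lambda\}.$$
With the abbreviation $\bar\theta=\theta/(1-\theta)$, define
$$c_{\rm nar}(\theta)=\inf\bigl\{c:\ \exists d>0\text{ with } cI(d)\ge1\text{ and }R_{c,d}(t)\ge(1-t)\bar\theta\text{ for all }0<t<1\bigr\}.$$
Finally, define $\theta_0$ and $\theta_1$ by
$$\bar\theta_0=R_{c_{\rm Sh},d_{\rm Sh}}(1),\qquad \bar\theta_1=\inf_{0<t<1}\frac{R_{c_{\rm Sh},d_{\rm Sh}}(t)}{1-t}.$$
Fact 1.4 implies that $0<\theta_0\le\theta_1$ and $c_{\rm Sh}\le c_{\rm nar}(\theta)\le c_{\rm ex}(\theta)$.

**Theorem 1.2.** *Fix $\boldsymbol p$, $0<\theta<1$ and $\varepsilon>0$. Let $r=r(n)\to\infty$ with $r=n^{o(1)}$, and consider designs with at most $r\,m_{\rm SPARC}$ tests.*

1. *Some such design of width at most $(1+\varepsilon)\,c_{\rm nar}(\theta)\,L\log k/\log r$ permits exact recovery.*
2. *Every such design that permits exact recovery has width at least $(1-o(1))\,c_{\rm Sh}\,L\log k/\log r$.*

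*For $\theta\le\theta_1$ we have $c_{\rm nar}(\theta)=c_{\rm Sh}$, so the bounds match.*

Thus, for $\theta\le\theta_1$ and $\log n\ll w\ll\log^2n$, the least number of tests at width $w$ is
$$m_{\rm SPARC}\cdot\exp\Bigl((c_{\rm Sh}+o(1))\,\frac{\log k\,\log(n/k)}{w}\Bigr).$$

### 1.4. Approaching capacity

Close to capacity the answer depends on another parameter of the channel. Let
$$\Gamma(\beta)=2e^{-\beta/2}I(\beta/2)-I(\beta).$$
This is the mutual information between the states of the two halves of a pool, given its displayed result. Put
$$\Gamma_-=\Gamma(d_{\rm Sh}),\qquad \Gamma_+=\sup_{\beta>0,\ u\in\{2,3,\dots\}}\frac{u\,e^{-\beta(1-1/u)}I(\beta/u)-C}{u-1}.$$
We will see that $0<\Gamma_-\le\Gamma_+\le\sup_\beta\Gamma(\beta)$.

**Theorem 1.3.** *Fix $\boldsymbol p$, $0<\theta<\theta_0$ and $\zeta>0$. For every sufficiently small fixed $\varepsilon>0$, the following holds for designs with at most $(1+\varepsilon)m_{\rm SPARC}$ tests and large $n$.*

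1. *Some such design of width at most $(1+\zeta)\dfrac{L\log k}{2\varepsilon\Gamma_-}$ permits exact recovery.*
2. *Every such design that permits exact recovery has width at least $(1-\zeta)\dfrac{L\log k}{2\varepsilon\Gamma_+}$.*
3. *Every such design that permits exact recovery has a connected component with at least $(1-\zeta)\dfrac{2L\log k}{\varepsilon^2C}$ tests.*

Here components refer to the bipartite graph of individuals and tests. The obvious way to obtain width $w$ is to use disjoint blocks of $w$ tests each. By part 3 this needs $w$ of order $\varepsilon^{-2}\log^2n$, whereas the coupled design of part 1 needs only order $\varepsilon^{-1}\log^2n$. So under a width constraint, coupling brings an information-theoretic gain.

Three things remain open: the constant in Theorem 1.2 for $\theta>\theta_1$, the exact constant in Theorem 1.3, and the analogue of Theorem 1.3 for $\theta\ge\theta_0$. Moreover, the decoders for these two theorems take time $n^{O(\log n)}$.

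### 1.5. An example

Without noise we have $C=d_{\rm Sh}=\log2$ and $R_{c_{\rm Sh},d_{\rm Sh}}(t)=-\log(1-2^{-t})$. Numerically, $\theta_0\approx0.409$ and $\theta_1\approx0.702$. Furthermore, $\Gamma(\beta)=2xh(x)-h(x^2)$ with $x=e^{-\beta/2}$, which gives $\Gamma_-\approx0.1621$ and $\sup_\beta\Gamma(\beta)\approx0.1624$. For $\theta<\theta_0$ and small $\varepsilon$, the least width therefore lies between $3.07$ and $3.09$ times $\varepsilon^{-1}L\log k$.

### 1.6. Related work

Spatial coupling was used for optimal noiseless group testing in [7], for noisy tests in [1], and recently for threshold group testing in [8]. For symmetric noise, Chen and Scarlett [5] showed that $m_{\rm SPEX}$ is also the threshold of the near-constant column design. The designs of [1, 5, 7] have polynomial width.

The closest earlier observation that we know of is due to Guruswami and Wang [11, Proposition 7 and Remark 8]. They place copies of a small design along the diagonal, and note that some block overflows unless the blocks are sized for logarithmically many infected individuals. This suggests the scale $\log^2n$ for block designs. To our knowledge, neither a lower bound on the width of general designs nor a trade-off with the number of tests has been given before.

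Other constraints have been studied, including bounds on the pool size or on the number of tests per individual [10], and pools restricted by a graph [6] or by geometry [4]. The bandwidth assumption of [13] restricts the infected set, not the pools.

Several ingredients of our proofs are borrowed. The contrast between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ parallels the advantage of convolutional codes over block codes near capacity [15]. The algorithm for Theorem 1.1 follows the sweep and clean-up strategy of [1, 7]; what needs proof is that it survives with only $O(\log n)$ infected individuals per window. Proposition 2.5 uses Gallager's method [9], with errors classified by the set of missed individuals as in [3, 14]. Large and small errors are treated separately, as in [5].

### 1.7. Organisation

Section 2 derives the theorems from seven propositions. Section 3 proves the lower bounds. Sections 4 and 5 analyse the designs. Appendix A contains the calculus behind Fact 1.4.

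### 1.8. Preliminaries

Put $K(\beta)=e^\beta I(\beta)$ and $\phi(f)=f\log f-f+1$.

**Fact 1.4.**

(i) *The function $K$ is increasing and strictly concave, $K(0)=0$, and $K'(\beta)=e^\beta D_{\rm KL}(p_{11}\|q_\beta(1))$. Moreover, $0<\Gamma_-\le\Gamma_+\le\sup_\beta\Gamma(\beta)$.*

(ii) *The function $R_{c,d}(t)$ is non-increasing in $t$, and $R_{ac,d}\ge aR_{c,d}$ for $a\ge1$. If $cI(d)\ge1$, then $R_{c,d}(1)>0$.*

(iii) *For every $c>c_{\rm ex}(\theta)$ there is $d>0$ with $cI(d)>1$ and $R_{c,d}(1)>\bar\theta$.*

By (i), the ratio $I(\beta)/\beta$ is decreasing, and $\Gamma(\beta)=e^{-\beta}(2K(\beta/2)-K(\beta))>0$. Interpolating $K$ linearly between $0$, $\beta/2$ and $\beta$ gives, for $0\le\alpha\le\beta$,
$$e^{-\beta}K(\alpha)\ \ge\ J(\alpha,\beta):=\frac\alpha\beta I(\beta)+\Gamma(\beta)\min\Bigl\{\frac\alpha\beta,\,1-\frac\alpha\beta\Bigr\}.\tag{1.1}$$

We use Hoeffding's comparison theorem [12, Theorem 4]: the mean of a convex function of a sum sampled without replacement is at most the corresponding mean with replacement. In particular, let $A_1,\dots,A_\ell$ be disjoint sets of at most $Tn/k$ individuals each, and let $z_i\ge0$. Markov's inequality applied to $\prod_i(1+z_i)^{|S\cap A_i|}$ yields
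$$\mathbb P\bigl[\,|S\cap A_i|\ge(1+z_i)T\text{ whenever }z_i>0\,\bigr]\le\exp\Bigl(-T\sum_i\phi(1+z_i)\Bigr).\tag{1.2}$$

Call the channel *positive* if all four entries are positive. The decoder can make any channel positive by flipping each result with a small constant probability. For fixed $\lambda\in(0,1)$, this changes $I$, $\Gamma$ and $g_\lambda$ by factors arbitrarily close to one, uniformly on compact subsets of $(0,\infty)$.

## 2. Overview

### 2.1. The lower bounds

Think of the infected individuals as customers arriving at a queue, which the tests serve at $r$ times the arrival rate. The probability of a backlog $x$ decays like $e^{-\gamma x}$, where $\gamma=\gamma(r)$ is the positive root of
$$e^\gamma-1=r\gamma .$$
Somewhere along the stream the backlog therefore reaches $\log k/\gamma$. Each waiting individual accounts for $L$ nats, which must be carried by pools that are open at the ends of the congested stretch. The following proposition makes this picture rigorous.

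**Proposition 2.1.** *Let $1+\Omega(1)\le r\le n^{o(1)}$ and $\gamma=\gamma(r)$. A design with at most $r\,m_{\rm SPARC}$ tests that permits exact recovery has width at least*
$$(1-o(1))\frac{L\log k}{\gamma\,\Gamma_r},\qquad\text{where }\ \Gamma_r=\min\{C,\ e^\gamma\Gamma_++(e^\gamma-1)C\}.$$

Disjoint blocks cannot pass a backlog on, so they do worse.

**Proposition 2.2.** *Let $r>1$ be fixed. A design with at most $r\,m_{\rm SPARC}$ tests that permits exact recovery has a component with at least $(1-o(1))\,rL\log k/(C\phi(r))$ tests.*

We have $\gamma(r)\sim\log r$ as $r\to\infty$. Also $\gamma(1+\varepsilon)\le2\varepsilon$ and $\phi(1+\varepsilon)\le\varepsilon^2/2$. Hence the two propositions imply all the lower bounds in Theorems 1.1–1.3. It remains to construct the designs.

### 2.2. Gadgets

Each of our designs cuts the population into intervals and puts an independent *gadget* on each interval. The shape of a gadget does not depend on $n$. It is given by an integer $\ell$ and a finite family $\mathcal E$ of subsets of $\mathbb Z$, such that every $i\in[\ell]=\{1,\dots,\ell\}$ lies in exactly $D\ge1$ members of $\mathcal E$.

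The gadget has consecutive compartments $V[1],\dots,V[\ell]$ of at most $N$ individuals each. We put $V[i]=\emptyset$ for $i\notin[\ell]$. For every $e\in\mathcal E$ there is a batch $F[e]$ of $M$ tests. For each $e\ni i$, every $x\in V[i]$ joins $\Delta$ tests of $F[e]$, drawn uniformly without replacement. All these draws are independent. We always assume that
$$\Delta=\Theta(\log n),\qquad\log n\ll M=O(\log^2n),\qquad N\le e^{L+o(L)}.$$
Let $\pi=\Delta/M$. The *load* of a set $U$ on the batch $e$ is
$$\alpha_e(U)=\pi\sum_{i\in e}|U\cap V[i]|.$$

In the next three propositions the channel is positive, and $0<\eta<1$ and $0<\lambda<1$ are fixed. We condition on the infected set, and write $S$ for its part inside the gadget. We assume that $\alpha_e(S)\le\beta_e$, for numbers $\beta_e$ in a fixed compact subset of $(0,\infty)$. All estimates are uniform in $S$ and $(\beta_e)$.

**Proposition 2.3.** *With probability $1-n^{-\omega(1)}$ the gadget has the following properties.*

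- **G1.** *Any two individuals share $o(\log n)$ tests.*
- **G2.** *For all $U\subseteq S$, $e\in\mathcal E$ and $y\in\{0,1\}$, the number of tests in $F[e]$ that avoid $S\setminus U$ and display $y$ is $M\bigl(e^{-\alpha_e(S\setminus U)}q_{\alpha_e(U)}(y)+o(1)\bigr)$.*

For a candidate set $S'$, the evidence that $x$ is infected is
$$\xi_x(S')=\sum_{a\in\partial x:\ \partial a\cap S'\subseteq\{x\}}\log\frac{p_{1y_a}}{p_{0y_a}}.$$
Call $S$ *separated* if $\xi_x(S)\ge(1+2\eta)L$ for all $x\in S$, and $\xi_x(S)\le L$ for all other individuals $x$ of the gadget.

**Proposition 2.4.** *The probability that $S$ is not separated is at most*
$$n^{-\omega(1)}+\sum_{i=1}^\ell\exp\Bigl((1-\lambda+3\eta)L-\Delta\sum_{e\ni i}g_\lambda(\beta_e)\Bigr).$$

Let $\chi_a(S')=\mathbf 1\{\partial a\cap S'\ne\emptyset\}$, and define the penalised likelihood
$$\Phi(S')=e^{-(1+\eta)L|S'|}\prod_a p_{\chi_a(S')\,y_a}.$$
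One can maximise $\Phi$ in time $n^{O(\log n)}$. Indeed, a gadget has $O(\log^2n)$ tests, and dynamic programming finds, for every set of tests, a smallest $S'$ that meets exactly these tests.

**Proposition 2.5.** *Suppose that*
$$M\sum_{e\in\mathcal E}J(\alpha_e(U),\beta_e)\ge(1+2\eta)L|U|\qquad\text{for all }U\subseteq S.\tag{2.1}$$
*Then the probability that $S$ is separated but is not the unique maximiser of $\Phi$ is $O(n^{-2})$.*

### 2.3. Sliding windows

The first gadget is a small, terminated version of the design from [1]. Given constants $c,d,s,\ell,\nu$, let $\mathcal E$ consist of the $\ell+s-1$ integer intervals of length $s$ that meet $[\ell]$. Put
$$T=\nu\log k,\qquad M=\lceil cTL\rceil,\qquad\Delta=\lfloor cdL/s\rfloor .$$

**Proposition 2.6.** *Suppose that the channel is positive and that*
$$\frac{cd}{s}\,e^{-d}\sum_{u=1}^sK'(du/s)>1+5\eta.\tag{2.2}$$
*Then the following holds for all sufficiently small $\delta>0$, where the bound on $\delta$ does not depend on $\nu$. If every compartment contains between $(1-\delta)T$ and $(1+\delta)T$ infected individuals, then with probability $1-O(n^{-2})$ a polynomial time algorithm finds a set $\hat S$ with $|\hat S\triangle S|=O(1)$.*

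*Proof of Theorem 1.1(1).* Assume $\varepsilon<1$. By Fact 1.4(iii) there are $c<(1+\varepsilon/2)c_{\rm ex}(\theta)$ and $d,\lambda,\eta$ such that
$$cI(d)>1+5\eta,\qquad cd\,g_\lambda(d)-1+\lambda>\bar\theta+3\eta .$$
Make the channel positive while preserving these inequalities. The left side of (2.2) tends to $cI(d)$ as $s\to\infty$, so (2.2) holds for some $s$. Take $\ell\ge3s/\varepsilon$, a small $\delta$, and $\nu=6/\delta^2$.

Spread the population evenly over the compartments of $\lceil k/(\ell T)\rceil$ gadgets. The design has at most $(1+\varepsilon)m_{\rm SPEX}$ tests, and its width is at most $sM=O(\log^2n)$. By the Chernoff bound, w.h.p. all compartments satisfy the hypothesis of Proposition 2.6.

In each gadget compute $\hat S$ and output $\{x:\xi_x(\hat S)>(1+\eta)L\}$. By **G1** we have $\xi_x(\hat S)=\xi_x(S)+o(L)$ for all $x$. Hence the output is correct if $S$ is separated. Apply Proposition 2.4 with $\beta_e=(1+\delta)d$. Since $\log k\sim\bar\theta L$, separation fails with probability $o(1/k)$ when $\delta$ is small. A union bound over the gadgets completes the proof. ∎

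### 2.4. Small blocks

For Theorem 1.2 no coupling is needed. Blocks of nearly maximal load are rare, so they can be allowed a larger error probability. This is the origin of the factor $1-t$ in the definition of $c_{\rm nar}$.

*Proof of Theorem 1.2(1).* Assume $\varepsilon<1$. By Fact 1.4(ii) there are $c<(1+\varepsilon/3)c_{\rm nar}(\theta)$ and $d$ such that $cI(d)>1$ and
$$\inf_{0<t\le1}\{R_{c,d}(t)-(1-t)\bar\theta\}>0.$$
Hence there are an integer $H$ and numbers $\eta,\lambda_1,\dots,\lambda_H$ such that $cI(d)>1+2\eta$ and
$$cd\,g_{\lambda_u}(ud/H)-1+\lambda_u>\Bigl(1-\frac{u-1}H\Bigr)\bar\theta+3\eta\qquad(1\le u\le H).\tag{2.3}$$
Make the channel positive while preserving these inequalities.

Use gadgets with one compartment and one batch, with
$$j=\Bigl\lceil(1+\varepsilon/3)\frac{\log k}{\log r}\Bigr\rceil,\qquad M=\lceil cjL\rceil,\qquad\Delta=\lfloor cdL\rfloor .$$
Since $1\ll j\ll\log n$, the assumptions of Section 2.2 on $M$ hold. The width is at most $M$, as required. Spread the population evenly over $\lfloor r\,m_{\rm SPARC}/M\rfloor=k^{1+o(1)}$ gadgets.

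A gadget contains $O(j/r)$ infected individuals on average. By (1.2), for fixed $t\ge0$ it contains at least $tj$ of them with probability at most $k^{-t(1+\varepsilon/3)+o(1)}$. In particular, w.h.p. no gadget contains more than $j$.

Suppose that a gadget contains between $(u-1)j/H$ and $uj/H$ infected individuals. Its load is then at most $\beta=ud/H$. Condition (2.1) holds, because
$$MJ(\pi|U|,\beta)\ge\Delta|U|\,I(\beta)/\beta\ge\Delta|U|\,I(d)/d.$$
By Propositions 2.4 and 2.5, the expected number of such gadgets on which maximising $\Phi$ fails is at most
$$o(1)+k^{1-(u-1)/H+o(1)}\exp\bigl(-L\,(cd\,g_{\lambda_u}(ud/H)-1+\lambda_u-3\eta)\bigr).$$
This is $o(1)$ by (2.3). Summing over $u$ completes the proof. ∎

### 2.5. Two-point coupling

By the concavity of $K$, a pool that crosses a cut is most useful when half of its members lie on either side. A sliding window is balanced only for cuts near its middle. We therefore let each pool draw from just two compartments, one at each end of its life.

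Let $d=d_{\rm Sh}$. Fix an integer $s\ge1$ and a number $\zeta'>0$. We write $o_\varepsilon(1)$ for terms that tend to zero as $\varepsilon\to0$, uniformly for $n\ge n_0(\varepsilon)$. Put
$$\ell=\lceil\varepsilon^{-2}\rceil,\qquad c=(1+\varepsilon-2s\varepsilon^2)c_{\rm Sh},\qquad\nu=\frac{(1+\zeta')C}{\varepsilon(s+1)\Gamma_-},\qquad\eta=\varepsilon^2,$$
$$M=\Bigl\lceil\frac{c\nu L\log k}{s}\Bigr\rceil,\qquad\Delta=\Bigl\lfloor\frac{cdL}{2s}\Bigr\rfloor,\qquad T=\frac d{2\pi}\sim\nu\log k,\qquad N=\Bigl\lfloor\frac{Tn}{k}\Bigr\rfloor .$$
Let $\mathcal E$ consist of the pairs $\{i,i'\}$ with $1\le i'-i\le s$ that meet $[\ell]$. Define the overloads
$$z_i=\max\{0,\ |S\cap V[i]|/T-1\},\qquad z_e=(z_i+z_{i'})/2\quad\text{for }e=\{i,i'\}.$$
Then $\beta_e=d(1+z_e)$ is an upper bound on $\alpha_e(S)$. Call the gadget *calm* if $\sum_i\phi(1+z_i)\le(1+\varepsilon)/\nu$.

**Proposition 2.7.** *For small $\varepsilon$ and large $n$, every calm gadget satisfies (2.1), even with $3\eta$ in place of $2\eta$.*

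*Proof of Theorem 1.3(1).* Use $\lceil n/(\ell N)\rceil$ gadgets. Each has at most $s\ell(1+s\varepsilon^2)$ batches, so there are at most $(1+\varepsilon)m_{\rm SPARC}$ tests in total. At any individual, at most $\sum_{u=1}^s(u+1)=s(s+3)/2$ batches contain open tests. Hence the width is at most
$$(1+o_\varepsilon(1))(1+\zeta')\,\frac{s+3}{s+1}\cdot\frac{L\log k}{2\varepsilon\Gamma_-}.$$
This is within the claimed bound if $s$ is large and $\zeta'$ is small.

For small $\varepsilon$, (1.2) shows that w.h.p. all overloads are at most one. This leaves $n^{o(1)}$ possible vectors $(z_i)$ for each gadget. A vector that violates calmness has probability at most $k^{-1-\varepsilon+o(1)}$, again by (1.2). So w.h.p. all gadgets are calm.

Since $\theta<\theta_0$, some $\lambda$ satisfies $c_{\rm Sh}d\,g_\lambda(d)-1+\lambda>\bar\theta$. In a calm gadget $\beta_e=d+o_\varepsilon(1)$. Hence, for small $\varepsilon$, the exponentials in Proposition 2.4 are at most $k^{-1-\Omega(1)}$. Make the channel positive while preserving this bound. By Proposition 2.7 we can preserve (2.1) as well. Propositions 2.4 and 2.5 now show that w.h.p. maximising $\Phi$ succeeds in every gadget. ∎

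## 3. Lower bounds on the width

By averaging, we may assume that the design is deterministic. Both propositions rest on Fano's inequality, applied to a set that holds unusually many infected individuals.

**Lemma 3.1.** *Let $A_1,\dots,A_B$ be disjoint sets of $N$ individuals each, let $T=kN/n$, and let $j$ be an integer. Assume that*
$$B\ge k^{1-o(1)},\qquad n^{-o(1)}\le T\le j,\qquad1\ll j=O(\log n),\qquad T\phi(j/T)\le(1-\Omega(1))\log k .$$
*If the design permits exact recovery, then*
$$(1-o(1))BjL\le\sum_{b=1}^B\ \sum_{a:\,\partial a\cap A_b\ne\emptyset}\Bigl(e^{-k|\partial a\setminus A_b|/n}\,I\bigl(j|\partial a\cap A_b|/N\bigr)+o(1)\Bigr),$$
*where the error terms are uniform in $a$ and $b$.*

*Proof.* Let $X$ count the sets $A_b$ that contain exactly $j$ infected individuals. The numbers $j$ and $T$ are at most logarithmic, while $N$, $k$ and $n/k$ are polynomially large. Therefore, for $u=1,2$, the probability that $u$ given sets are all counted is
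$$\binom Nj^u\binom{n-uN}{k-uj}\Big/\binom nk\ \sim\ \Bigl(\frac{e^{-T}T^j}{j!}\Bigr)^u .$$
By Stirling's formula, $e^{-T}T^j/j!=n^{o(1)}e^{-T\phi(j/T)}$. Hence $\mathbb EX\to\infty$ and $\mathbb EX^2\sim(\mathbb EX)^2$.

Let $P_b$ be the failure probability of the decoder given $|S\cap A_b|=j$. By Cauchy–Schwarz,
$$\frac1B\sum_bP_b=\frac{\mathbb E[X\mathbf 1\{\text{failure}\}]}{\mathbb EX}=o(1).\tag{3.1}$$

Now condition on $|S\cap A_b|=j$. Then $S\cap A_b$ and $S\setminus A_b$ are independent and uniform. Let $\mathcal I_b$ be the mutual information between $S\cap A_b$ and the test results, given $S\setminus A_b$. By Fano's inequality,
$$\mathcal I_b\ge(1-P_b)\log\binom Nj-\log2,\qquad\text{where }\log\binom Nj\sim jL.\tag{3.2}$$

The noise is independent across tests, so $\mathcal I_b$ is at most the sum of the conditional mutual informations of the single tests. A test $a$ contributes only if it meets $A_b$ and has no infected member outside $A_b$. The latter event has probability at most $e^{-k|\partial a\setminus A_b|/n}+o(1)$.

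On this event, $a$ contains no infected individual with probability
$$\prod_{i=0}^{j-1}\Bigl(1-\frac{|\partial a\cap A_b|}{N-i}\Bigr)=e^{-v}+o(1),\qquad v=\frac{j|\partial a\cap A_b|}{N}.$$
To verify the estimate, expand the logarithm if $v\le j^{1/4}$; otherwise both sides are $o(1)$. Mutual information is uniformly continuous in the input distribution, so the test contributes $I(v)+o(1)$ on this event. Summing over $a$ and $b$ and using (3.1) and (3.2) proves the lemma. ∎

### 3.1. Proof of Proposition 2.1

Let $w$ be the width, let $f=e^\gamma$, and fix $0<\delta<1$. The equation for $\gamma$ gives $\phi(f)=(f-r)\gamma$. It also gives $r/f=(1-e^{-\gamma})/\gamma$, which is bounded away from one. Put
$$j=\Bigl\lfloor\frac{(1-\delta)\log k}{(1-r/f)\gamma}\Bigr\rfloor,\qquad N=\Bigl\lceil\frac{jn}{fk}\Bigr\rceil,\qquad B=\lfloor n/N\rfloor .$$
Then $j/T\sim f$, $j/T\le f$ and $T\phi(j/T)\le(1-\delta+o(1))\log k$. Since $\Omega(1)\le\gamma=o(\log n)$, Lemma 3.1 applies to $B$ consecutive intervals $A_1,\dots,A_B$ of length $N$.

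Consider a test $a$ that meets $u_a\ge1$ of these intervals. Let $d_b=k|\partial a\cap A_b|/n$ and $\beta=\sum_bd_b$. Apart from the error terms, $a$ contributes at most
$$\Sigma_a=\sum_be^{-(\beta-d_b)}I(d_b\,j/T)$$
to the bound of the lemma. Clearly $\Sigma_a\le u_aC$. If $u_a\ge2$, then the monotonicity of $I(x)/x$ and the concavity of $K$ also give
$$\Sigma_a\le fe^{-\beta}\sum_bK(d_b)\le f\,u_ae^{-\beta}K(\beta/u_a)\le f\bigl(C+(u_a-1)\Gamma_+\bigr).$$
In all cases, therefore, $\Sigma_a\le C+(u_a-1)\Gamma_r$.

The test $a$ is open at the first individual of at least $u_a-1$ intervals. Hence $\sum_a(u_a-1)\le Bw$, and the lemma yields
$$(1-o(1))BjL\le(C+o(1))m+(\Gamma_r+o(1))Bw .$$
Finally, $Cm\le rkL\sim(r/f)BjL$. Consequently,
$$(\Gamma_r+o(1))\,w\ge(1-r/f-o(1))\,jL=(1-\delta-o(1))\frac{L\log k}\gamma .$$
Since $\delta$ is arbitrary, the assertion follows. ∎

### 3.2. Proof of Proposition 2.2

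Suppose that for some fixed $0<\delta<1$ and infinitely many $n$, all components have at most
$$w=\lfloor(1-\delta)rL\log k/(C\phi(r))\rfloor$$
tests. Merge the components into groups with between $w/2$ and $w$ tests, padding the last group with empty tests if necessary.

Fix a small $\eta>0$. Call a group with $M$ tests *crowded* if it has at least
$$N_M=\Bigl\lfloor\frac{Mn}{(1+\eta)\,r\,m_{\rm SPARC}}\Bigr\rfloor$$
individuals. The other groups hold at most $(1+o(1))n/(1+\eta)$ individuals. So for some $M$, the crowded groups with exactly $M$ tests hold $\Omega(n/w)$ individuals. They contain $k^{1-o(1)}$ disjoint sets of size $N=N_M$, each of which meets at most $M$ tests.

Here $T=kN/n\sim CM/((1+\eta)rL)=\Theta(\log n)$. Let $j=\lceil(1+2\eta)rT\rceil$. For small $\eta$ we have $T\phi(j/T)\le(1-\delta/2)\log k$. Lemma 3.1 thus gives $(1-o(1))jL\le CM$. But $jL\sim CM(1+2\eta)/(1+\eta)$, a contradiction. ∎

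## 4. Analysis of a gadget

In the *Bernoulli model*, an individual joins each test of its $D$ batches independently with probability $\pi$. The distribution ${\rm Bin}(M,\pi)$ has mode $\Delta$, so it gives this value probability at least $1/(M+1)$. Hence the joint law of the neighbourhoods of any $t$ individuals is at most $Q^t$ times their law in the Bernoulli model, where
$$Q=(M+1)^D=\log^{O(1)}n .$$

### 4.1. Proof of Proposition 2.3

Two individuals share $u$ or more tests with probability at most $2^{D\Delta}\pi^u$. As $\pi\to0$, this is $n^{-\omega(1)}$ for $u=\lceil\log n/\sqrt{\log(1/\pi)}\rceil=o(\log n)$. This proves **G1**.

In the Bernoulli model, each count in **G2** is binomial with the stated mean. It deviates from its mean by more than $\pi^{1/4}M$ with probability at most $2\exp(-2\Delta/\sqrt\pi)$. Since $|S|=O(1/\pi)$, the change of model and the union bound together cost a factor
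$$O\bigl((2Q)^{|S|}\bigr)=\exp\bigl(O(\pi^{-1}\log\log n)\bigr).$$
Because $\Omega(1/\log n)\le\pi=o(1)$, the exponent $\Delta/\sqrt\pi$ dominates both $\pi^{-1}\log\log n$ and $\log n$. ∎

For $U\subseteq S$, let $\mathfrak U(U)$ be the event that every batch $F[e]$ has at least $(1-o(1))Me^{\alpha_e(U)-\beta_e}$ tests that avoid $S\setminus U$. We choose the error term so that **G2** implies all these events. Note that $\mathfrak U(U)$ depends only on the neighbourhoods of $S\setminus U$.

### 4.2. Proof of Proposition 2.4

Let $x\in V[i]$, and let $Y$ be the number of tests in $\partial x$ that avoid $S\setminus\{x\}$. Given the design, averaging over the noise yields
$$\mathbb E\,e^{-(1-\lambda)\xi_x(S)}=\rho_\lambda^Y\quad\text{if }x\in S,\qquad\mathbb E\,e^{\lambda\xi_x(S)}=\rho_\lambda^Y\quad\text{if }x\notin S .$$
Condition on neighbourhoods of $S\setminus\{x\}$ for which $\mathfrak U(S\cap\{x\})$ holds. Then $Y$ is a sum of independent hypergeometric variables. By Hoeffding's comparison,
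$$\mathbb E\rho_\lambda^Y\le\exp\Bigl(-\Delta\sum_{e\ni i}g_\lambda(\beta_e)+o(L)\Bigr).$$
By Markov's inequality, $x$ violates separation with probability at most $e^{(1-\lambda)(1+2\eta)L}\,\mathbb E\rho_\lambda^Y$ if $x\in S$, and at most $e^{-\lambda L}\,\mathbb E\rho_\lambda^Y$ otherwise. It remains to sum over the $O(\log n)$ infected individuals and the at most $e^{L+o(L)}$ healthy ones. ∎

### 4.3. Proof of Proposition 2.5

For $0\le\tau<1$ define Gallager's function in the form
$$E(\tau,\alpha)=-(1-\tau)\log\sum_y\Bigl(e^{-\alpha}p_{0y}^{1-\tau}+(1-e^{-\alpha})p_{1y}^{1-\tau}\Bigr)^{1/(1-\tau)}.$$
Since the channel is positive, $E$ is smooth. It vanishes if $\tau=0$ or $\alpha=0$, and $\partial_\tau E(0,\alpha)=I(\alpha)$. Thus $E(\tau,\alpha)/(\tau\alpha)$ extends continuously to both axes, with the positive value $I(\alpha)/\alpha$ at $\tau=0$. We can therefore fix $\tau>0$ so that
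$$E(\tau,\alpha)\ge(1-\eta/10)\,\tau I(\alpha)\tag{4.1}$$
throughout the bounded range of $\alpha$ that occurs below.

*Distant competitors.* Fix $U\subseteq S$ of size $t$, and numbers $t'_1,\dots,t'_\ell$ with sum $t'$. Let
$$Z=\sum_{U'}\frac{\Phi((S\setminus U)\cup U')}{\Phi(S)},$$
where $U'$ ranges over the sets consisting of $t'_i$ healthy individuals from each $V[i]$. Only the tests that avoid $S\setminus U$ affect these ratios. Let $F'[e]$ be the set of such tests in $F[e]$.

First we average over the neighbourhoods of the healthy individuals, which are independent of all other randomness. Passing to the Bernoulli model bounds the conditional mean of $Z$ by
$$\bigl(NQe^{-(1+\eta)L}\bigr)^{t'}e^{(1+\eta)Lt}\prod_e\prod_{a\in F'[e]}\frac{\mu_e(y_a)}{p_{\chi_a(U)\,y_a}} .$$
Here $\mu_e$ is a probability distribution on $\{0,1\}$ that is determined by $(t_i')$. By Jensen's inequality, the $\tau$-th power of this expression bounds the conditional mean of $Z^\tau$.

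Next we average over the neighbourhoods of $U$ and over the noise. Passing to the Bernoulli model costs a factor $Q^t$ and makes the tests independent. A test of $F'[e]$ then avoids $U$ with probability $e^{-\alpha'_e}$, where $\alpha'_e=(1+o(1))\alpha_e(U)$. By Hölder's inequality, it contributes the factor
$$\sum_y\mu_e(y)^\tau\Bigl(e^{-\alpha_e'}p_{0y}^{1-\tau}+(1-e^{-\alpha_e'})p_{1y}^{1-\tau}\Bigr)\le e^{-E(\tau,\alpha'_e)}.$$
On $\mathfrak U(U)$, the bounds (4.1), (1.1) and (2.1) give
$$\sum_e|F'[e]|\,E(\tau,\alpha_e')\ge(1-\eta/10-o(1))\,\tau M\sum_ee^{-\beta_e}K(\alpha_e(U))\ge\tau(1+3\eta/2)Lt .$$
Since $NQ\le e^{L+o(L)}$, we conclude that
$$\mathbb P[Z\ge1,\ \mathfrak U(U)]\le\mathbb E[Z^\tau\mathbf 1_{\mathfrak U(U)}]\le e^{-\tau\eta L(t+t')/3}.$$
There are at most $|S|^t\ell^{t'}=e^{o(L)(t+t')}$ choices of $U$ and $(t_i')$ with given $t,t'$. Hence there is a constant $b$ such that, with probability $1-O(n^{-2})$, every $S'$ with $|S'\triangle S|>b$ satisfies $\Phi(S')<\Phi(S)$.

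*Nearby competitors.* Let $1\le|S'\triangle S|\le b$. By **G1**, only $o(L)$ tests contain two members of $S'\triangle S$. Therefore
$$\log\frac{\Phi(S')}{\Phi(S)}=\sum_{x\in S'\setminus S}\bigl(\xi_x(S)-(1+\eta)L\bigr)-\sum_{x\in S\setminus S'}\bigl(\xi_x(S)-(1+\eta)L\bigr)+o(L).$$
If $S$ is separated, this is at most $-\eta L+o(L)<0$. ∎

## 5. Analysis of the coupled designs

### 5.1. Proof of Proposition 2.6

For $i\in e$, let $\alpha_{i,e}=(d/s)\,|e\cap\{i,\dots,\ell\}|$. For $x\in V[i]$ and a set $U$ of individuals from earlier compartments, define
$$W_x(U)=\sum_{e\ni i}\ \sum_{a\in\partial x\cap F[e]:\ \partial a\cap U=\emptyset}\log\frac{p_{1y_a}}{q_{\alpha_{i,e}}(y_a)} .$$
The algorithm starts with $\hat S=\emptyset$ and visits the compartments in order. At $V[i]$ it adds to $\hat S$, simultaneously, all $x\in V[i]$ with $W_x(\hat S)\ge(1+3\eta)L$.

We first study the ideal scores $W_x=W_x(S_{<i})$, where $S_{<i}$ is the part of $S$ that precedes $V[i]$. Let $b$ be a large constant. The constants hidden in $O(\delta)$ below do not depend on $\nu$.

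*Infected individuals.* Condition on the neighbourhoods of $S_{<i}$. For $1\le u\le s$, consider the batch $e=\{i+u-s,\dots,i+u-1\}$. By **G2**, we may assume that a fraction at least $e^{-d(s-u)/s}-O(\delta)$ of its tests avoid $S_{<i}$.

If $x$ is infected, each such test in $\partial x$ contributes $e^{-\alpha_{i,e}}K'(\alpha_{i,e})$ to $W_x$ on average. This expression is decreasing in $\alpha_{i,e}$, and $\alpha_{i,e}\le du/s$. So for small $\delta$, (2.2) gives
$$\mathbb EW_x\ge\Delta e^{-d}\sum_{u=1}^sK'(du/s)-O(\delta)L\ge(1+5\eta)L .$$
By Hoeffding's inequality, $\mathbb P[W_x\le(1+4\eta)L]\le n^{-\kappa}$ for a constant $\kappa>0$.

Now take $b$ infected members of $V[i]$. Whenever several of them share a test, give each its own independent copy of the result. The modified scores are independent, and each has the same law as before. By **G1** they differ from the original scores by $o(L)$. There are $\log^{O(b)}n$ ways to choose the $b$ individuals. Hence, for large $b$, with probability $1-O(n^{-2})$ fewer than $b$ infected $x\in V[i]$ have $W_x\le(1+7\eta/2)L$.

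*Healthy individuals.* Condition on the neighbourhoods of $S$ and on the results, and assume **G2**. Give a test $a\in F[e]$ the weight $p_{1y_a}/q_{\alpha_{i,e}}(y_a)$ if it avoids $S_{<i}$, and weight one otherwise. We have $\alpha_e(S\setminus S_{<i})=\alpha_{i,e}+O(\delta)$. So by **G2**, the average weight in $F[e]$ is $1+O(\delta)$.

For a healthy $x\in V[i]$, Hoeffding's comparison now gives $\mathbb Ee^{W_x}\le e^{O(\delta)L}$. Thus, for small $\delta$,
$$\mathbb P[W_x\ge(1+2\eta)L]\le e^{-(1+\eta)L}.$$
These events are independent. For large $b$, at least $b$ of them occur with probability at most $(Ne^{-(1+\eta)L})^b=O(n^{-2})$.

*The sweep.* Assume **G1**, and assume that the two conclusions above hold for all $i$. Suppose that the algorithm has made at most $2b(i-1)$ errors before it reaches $V[i]$. Then **G1** gives $W_x(\hat S)=W_x+o(L)$ for all $x\in V[i]$. So at most $2b$ further errors occur in $V[i]$. By induction, $|\hat S\triangle S|\le2b\ell$ at the end. ∎

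### 5.2. Proof of Proposition 2.7

Since $\nu\to\infty$ as $\varepsilon\to0$, a calm gadget satisfies
$$\max_iz_i=o_\varepsilon(1),\qquad\sum_iz_i^2\le\frac{2+o_\varepsilon(1)}\nu.$$
For $i\in[\ell]$ let $\bar z_i=\frac1{2s}\sum_{e\ni i}z_e$. By convexity, $\sum_i\bar z_i^2\le\sum_iz_i^2$.

Fix $U\subseteq S$ and write $|U\cap V[i]|=T(1+z_i)a_i$. Then $0\le a_i\le1$, and $a_i=0$ outside $[\ell]$. For $e=\{i,i'\}$, the ratio $\alpha_e(U)/\beta_e$ is a convex combination of $a_i$ and $a_{i'}$ with weights $\frac12+o_\varepsilon(1)$. Hence
$$\min\Bigl\{\frac{\alpha_e(U)}{\beta_e},\,1-\frac{\alpha_e(U)}{\beta_e}\Bigr\}\ge\bigl(\tfrac12-o_\varepsilon(1)\bigr)|a_i-a_{i'}| .$$
Moreover, $\Gamma(\beta_e)=\Gamma_-+o_\varepsilon(1)$. Since $I'(d)=0$, we also have
$$\frac{I(\beta_e)}{\beta_e}\ge\frac Cd\bigl(1-(1+o_\varepsilon(1))z_e\bigr).$$

Insert these bounds into the definition (1.1) of $J$. Recall that $M\pi=\Delta$, $2s\Delta\sim cdL$, $M\sim cTL/s$ and $cC-(1+3\eta)=(1-o_\varepsilon(1))\varepsilon$. We find that
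$$\frac1{TL}\Bigl(M\sum_eJ(\alpha_e(U),\beta_e)-(1+3\eta)L|U|\Bigr)$$
is at least
$$\sum_ia_i\bigl((1-\kappa)\varepsilon-(1+\kappa)\bar z_i\bigr)+(1-\kappa)\frac{\Gamma_-}{2sC}\sum_{\{i,i'\}\in\mathcal E}|a_i-a_{i'}|,\tag{5.1}$$
for some $\kappa=o_\varepsilon(1)$ that does not depend on $S$ or $U$.

The expression (5.1) equals the integral over $v\in(0,1)$ of its values at the indicator vectors of the sets $\{i:a_i>v\}$. It therefore suffices to show that (5.1) is non-negative when $(a_i)$ is the indicator of a set $A\subseteq[\ell]$. In this case the last sum is the number $b(A)$ of pairs in $\mathcal E$ with exactly one element in $A$.

If $|A|<s$, then $b(A)\ge s|A|$. The claim follows, because $\bar z_i=o_\varepsilon(1)$.

If $|A|\ge s$, then the $u$-th largest element of $A$ is paired with at most $\min\{s,u-1\}$ larger elements of $A$. So at most $s|A|-s(s+1)/2$ pairs lie inside $A$. As every element lies in $2s$ pairs, we get $b(A)\ge s(s+1)$. The second term of (5.1) is therefore at least
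$$(1-\kappa)\frac{(s+1)\Gamma_-}{2C}.$$
On the other hand, by Cauchy–Schwarz the first term is at least
$$(1-\kappa)\varepsilon|A|-(1+o_\varepsilon(1))\sqrt{2|A|/\nu}\ \ge\ -\frac{1+o_\varepsilon(1)}{2\nu\varepsilon}\ =\ -\frac{1+o_\varepsilon(1)}{1+\zeta'}\cdot\frac{(s+1)\Gamma_-}{2C}.$$
For small $\varepsilon$ the sum of the two terms is positive. ∎

## Appendix A. Proof of Fact 1.4

(i) Differentiation gives $I(\beta)+I'(\beta)=D_{\rm KL}(p_{11}\|q_\beta(1))$, which is the formula for $K'$. As a function of $x=e^{-\beta}$, this divergence is strictly convex and vanishes at $x=0$. So its quotient by $x$ increases strictly in $x$. Thus $K'$ is positive and strictly decreasing, and $\Gamma>0$.

Taking $u=2$ and $\beta=d_{\rm Sh}$ shows that $\Gamma_+\ge\Gamma_-$. For $a+b\le\beta$, concavity gives
$$K(a)+K(b)-K(a+b)\le e^{a+b}\Gamma(a+b)\le e^\beta\sup\Gamma.$$
Merging $u$ parts of size $\beta/u$ one at a time, we obtain $ue^{-\beta}K(\beta/u)\le I(\beta)+(u-1)\sup\Gamma$. Hence $\Gamma_+\le\sup\Gamma$.

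(ii) The first two claims are immediate from the definition of $R_{c,d}$. For the third, let $\lambda\to1$. If $p_{01}=0$, then $\rho_\lambda\to p_{10}<1$, so $g_\lambda(d)$ has a positive limit. Otherwise $g_\lambda(d)\sim(1-\lambda)e^{-d}K'(0)$, and strict concavity gives $cde^{-d}K'(0)>cI(d)\ge1$. In both cases $R_{c,d}(1)>0$.

(iii) We use the notation of [1, Section 1.3]. Pick $c_{\rm ex}(\theta)<c'<c$, and pick $d$ with $c'>\max\{c_{{\rm ex},1}(d,\theta),1/I(d)\}$. For $y,z\in[0,1]$ and $u\in\{0,1\}$ put
$$E_u(y,z)=c'd(1-\theta)\bigl(D_{\rm KL}(y\|e^{-d})+yD_{\rm KL}(z\|p_{u1})\bigr).$$

The definition of $c_{{\rm ex},1}$ excludes any pair $(y,z)$ with $E_1<\theta$ and $E_0<1$. This property is monotone in $c'$, so it suffices to check it on the set whose infimum defines $c_{{\rm ex},1}$. If $p_{01}>0$, then $E_1<\theta$ forces $y\in\mathcal Y(c',d,\theta)$ and $z\ge\mathfrak z(y)$, whence $E_0\ge1$. If $p_{01}=0$, it forces $yz>0$, whence $E_0=\infty$.

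Now $E_u=c'd(1-\theta)D_{\rm KL}(\mu\|P_u)$ for the three-point distributions
$$\mu=(1-y,\ y(1-z),\ yz),\qquad P_u=(1-e^{-d},\ e^{-d}p_{u0},\ e^{-d}p_{u1}).$$
Restrict $\mu$ to the common support of $P_0$ and $P_1$, where both divergences are continuous and convex. By the minimax theorem, some $\lambda\in[0,1]$ satisfies
$$\min_\mu\{\lambda E_1+(1-\lambda)E_0\}\ge\lambda\theta+1-\lambda .$$
The minimum equals
$$-c'd(1-\theta)\log\sum P_1^\lambda P_0^{1-\lambda}=c'd(1-\theta)g_\lambda(d),$$
where the sum runs over the common support and $g_\lambda$ is extended continuously to $\lambda\in\{0,1\}$. Rearranging gives $R_{c',d}(1)\ge\bar\theta$. By (ii), $R_{c,d}(1)>\bar\theta$. ∎
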